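# Hierarchical Overlapping Clustering with Bounded Overlap: Near-Linear Hardness and a Bicriteria Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan, Chen, Long and Fan extended Dasgupta's cost from trees to hierarchical overlapping clusterings. Their objective needs a constraint on the clustering, and we study the constraint that every vertex belongs to at most $r$ pairwise incomparable clusters. The case $r=1$ is Dasgupta's problem, which has an $O(\sqrt{\log n})$-approximation. We prove that for every fixed $r\ge2$ and $\varepsilon>0$, approximation within $n^{1-\varepsilon}$ is NP-hard, even on unweighted graphs. Using the 2-to-1 games theorem with perfect completeness, from a 2026 preprint, we obtain the same hardness against the optimum with two memberships per vertex when the algorithm may use *any constant number* of memberships. Logarithmically many memberships overcome this barrier. For fixed $r$ and $\varepsilon$, a deterministic polynomial-time algorithm uses $O(\log n)$ memberships and comes within $O(n^\varepsilon)$ of the optimum with $r$ memberships. For fixed $r$, it can also make both quantities $2^{O(\sqrt{\log n})}$.

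## 1. Introduction

Hierarchical clustering (HC) arranges the vertices of a graph into nested groups, and overlapping clustering (OC) lets a vertex join several groups. Real networks often need both: a researcher may work in two teams that sit in different departments. Pan et al. (2025) proposed a cost function for such hierarchical overlapping clustering (HOC). It charges each edge an average size of the minimal clusters that contain it, and it equals Dasgupta's cost on trees.

Without a constraint, the best solution makes every edge a cluster. Pan et al. therefore bound the total number of incomparable clusters. They approximate the dual objective, and also the primal objective for two clusters, with a ratio that depends on the degrees. They ask for further primal guarantees and for a study of other constraints.

We bound the number of incomparable clusters *at each vertex*, which we call the *overlap*. This expresses the usual assumption that a network has many communities and each individual joins few of them. For example, the synthetic data of Pan et al. place each vertex in at most two bottom clusters. Let $\mathrm{OPT}_r$ be the least primal cost with overlap at most $r$. Then $\mathrm{OPT}_1$ is exactly Dasgupta's optimum, and it is natural to ask whether its good approximability survives a little overlap. We show that it does not. Our contributions are as follows.

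(1) **Hardness from the second membership on.** For all fixed $r\ge2$ and $\varepsilon>0$, it is NP-hard to approximate $\mathrm{OPT}_r$ within $n^{1-\varepsilon}$ (Corollary 3.2). Putting all vertices in one cluster gives ratio $n/2$, so the exponent is optimal. The only hardness result used here is that of 3-coloring.

(2) **No constant overlap helps.** For all fixed $R\ge 2$ and $\varepsilon>0$, it is NP-hard to find a clustering of overlap $R$ and cost at most $n^{1-\varepsilon}\mathrm{OPT}_2$ (Theorem 3.1 and Corollary 3.2). This is our main result. It uses the 2-to-1 games theorem with perfect completeness (OpenAI, 2026). The 4-to-1 theorem of Fei et al. (2026) gives the same statement with $\mathrm{OPT}_4$.

(3) **An algorithm with logarithmic overlap.** For every integer $1\le t\le\log_2n$, we compute in polynomial time a clustering of overlap $O(n^{7/t}\log n)$ and cost $O(n^{4/t}(4r)^{7t})\cdot\mathrm{OPT}_r$, simultaneously for all $r$ (Theorem 4.1). For fixed $r$ and $\varepsilon$, overlap $O(\log n)$ therefore gives ratio $O(n^\varepsilon)$.

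The lower bounds hold for every choice of the belonging factors that define the cost. The algorithm uses the uniform factors adopted by Pan et al.

### 1.1. Related work

**Hierarchical graph clustering.** Dasgupta (2016) introduced the tree objective. Recursive sparsest cut approximates it within $O(\sqrt{\log n})$ (Charikar & Chatziafratis, 2017; Cohen-Addad et al., 2019). Our Lemma 2.2 adapts the decomposition of this cost by cluster size that Charikar and Chatziafratis use.

**Overlapping graph clustering.** Khandekar et al. (2014) and Orecchia et al. (2022) give logarithmic approximations for overlapping conductance and ratio-cut objectives. Firbas et al. (2023) prove NP-completeness of covering edges by cliques with bounded overlap. The closest inapproximability result that we know is by Papp et al. (2026). They show that graph partitioning with replication has no finite approximation ratio unless P = NP, because it is hard to decide whether cost zero is attainable within a given size limit. Our gap persists when the size limit is relaxed from $n^\varepsilon$ to $n^{1-\varepsilon}$ and the membership limit from two to any constant. We know of no earlier polynomial-factor hardness for the HOC cost.

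**Tools.** We use the matrix groups behind the high-dimensional expanders of Kaufman & Oppenheim (2018), analyzed through angles between subgroups as in Ershov & Jaikin-Zapirain (2010). We also use global hypercontractivity, due to Keevash et al. (2024), with a tensorization proof in the style of Keller et al. (2023). We include proofs of the forms of these known results that we need. Decoding by influences follows Khot et al. (2007) and Dinur et al. (2009). Our algorithm builds on random-walk methods for small-set expansion (Arora et al., 2010; Steurer, 2010; Oveis Gharan & Trevisan, 2012).

## 2. The HOC cost with bounded overlap

**Preliminaries.** Let $G=(V,E,w)$ have $n$ vertices, at least one edge, and positive edge weights. We write $w(E)$ for the total weight and $w(S)$ for the weight of the edges inside $S\subseteq V$.

We recall the definitions of Pan et al. An *HOC graph* $D$ is a directed acyclic graph whose arcs point from children to parents. It has one root, its leaves are the vertices of $G$, and the parents of each node are pairwise incomparable under reachability. The set of leaves below a node $N$ is $V(N)$, and $|V(N)|$ is the *size* of $N$. Distinct nodes may have the same leaf set. The set $M_{uv}$ of *minimal common ancestors* consists of the nodes that contain both $u$ and $v$ and have no child containing both.

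Each non-root node divides one unit among its parents. These shares are the *belonging factors*, and they are *uniform* if every division is equal. Let $\alpha_{u,N}$ be the sum, over all paths from $u$ to $N$, of the product of the factors on the path. The cost is

$$H^D(G)=\sum_{uv\in E}w(u,v)\sum_{N\in M_{uv}}\beta^N_{uv}\,|V(N)|,\qquad \beta^N_{uv}=\frac{\alpha_{u,N}\alpha_{v,N}}{\sum_{N'\in M_{uv}}\alpha_{u,N'}\alpha_{v,N'}}.$$

**Definition 2.1** (overlap). The *overlap* of $D$ is the largest number of pairwise incomparable non-leaf ancestors of one leaf. We let $\mathrm{OPT}_r$ be the least cost of an HOC graph of overlap at most $r$.

Any rule for the belonging factors under which the cost is defined may be used in $\mathrm{OPT}_r$, and one may also take the infimum over the factors. If a node has two parents, then every leaf below it has two incomparable ancestors. Hence overlap one means that $D$ is a tree.

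A family of vertex sets is *$r$-fold* if every vertex lies in at most $r$ members. It *covers* an edge if some member contains both endpoints. Let $\mathrm{unc}_r(s)$ be the least weight left uncovered by an $r$-fold family of sets of size at most $s$.

**Lemma 2.2.** *We have $\mathrm{OPT}_r\ge\int_0^\infty \mathrm{unc}_r(s)\,ds$. If $\mathrm{unc}_r(s)=0$, then $\mathrm{OPT}_r\le s\,w(E)$.*

*Proof.* Let $D$ have overlap at most $r$. Among its non-leaf nodes of size at most $s$, the maximal ones are pairwise incomparable. They thus form an $r$-fold family, which covers every edge that has a common ancestor of size at most $s$. Each edge pays at least the size of its smallest common ancestor. Integrating over $s$ gives the first claim.

For the second claim, place the members of a covering family directly under the root, and attach any unused vertices to the root. Every minimal common ancestor of an edge is then a member of the family. ∎

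## 3. Hardness of approximation

Our main theorem is a statement about covers, and it does not depend on the cost function.

**Theorem 3.1.** *Fix integers $R\ge r\ge2$ and $0<\varepsilon<1/3$. Given an unweighted graph on $n$ vertices, it is NP-hard to distinguish the following cases.*

- *YES: an $r$-fold family of sets of size at most $n^\varepsilon$ covers all edges.*
- *NO: every $R$-fold family of sets of size at most $n^{1-\varepsilon}$ leaves more than $n^{-\varepsilon}|E|$ edges uncovered.*

*The case $R=r$ rests only on the NP-hardness of 3-coloring. The case $R>r$ rests on Theorem 3.6 below with $d=2$, or with $d=4$ if $r\ge4$.*

**Corollary 3.2.** *Fix $R\ge r\ge2$ and $\varepsilon>0$. It is NP-hard to distinguish $\mathrm{OPT}_r\le T$ from $\mathrm{OPT}_R>n^{1-\varepsilon}T$, given an unweighted graph and a number $T$. For $R>r$ this uses Theorem 3.6 as above.*

*Proof.* Apply Theorem 3.1 with a parameter $\varepsilon'\le\varepsilon/3$. By Lemma 2.2, $\mathrm{OPT}_r\le\lfloor n^{\varepsilon'}\rfloor|E|$ in the YES case, and $\mathrm{OPT}_R>n^{1-2\varepsilon'}|E|$ in the NO case. ∎

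We prove Theorem 3.1 through a feasibility problem in which cluster sizes play no role.

**Definition 3.3** (palette problem). An instance consists of a simple graph $(U,F)$ with at least one edge, and a nonempty list of labels $K_u\subseteq[m]$ for each node $u$. An *$r$-assignment* chooses sets $S_u\subseteq K_u$ with $|S_u|\le r$ such that $S_u\cap S_v\ne\emptyset$ for all $uv\in F$.

### 3.1. From palettes to clusters

**Theorem 3.4** (lifting). *Fix $m\ge3$, $R\ge1$ and $0<\varepsilon<1$. A deterministic polynomial-time algorithm maps each palette instance with labels $[m]$ to an unweighted graph such that:*

1. *if the instance has an $r$-assignment, the graph satisfies the YES condition of Theorem 3.1;*
2. *if the instance has no $R$-assignment, the graph satisfies the NO condition.*

The construction takes a group $\Gamma$ generated by $m$ subgroups, one for each label. Any $m-1$ of them generate a tiny subgroup, while all $m$ together make $\Gamma$ a large expander. We take one copy of the instance for each element of $\Gamma$, and glue the copies of node $u$ along the subgroups whose labels are *absent* from $K_u$.

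Nodes with a common label can then be placed in a tiny cluster. Conversely, in a typical copy, a cluster whose nodes have no common label extends in all $m$ directions and must be almost as large as the graph. The proof is in Appendix A.1.

### 3.2. Hardness of the palette problem

**Proposition 3.5.** *For each fixed $r\ge2$, it is NP-hard to decide whether an instance with $2r+12$ labels has an $r$-assignment.*

*Proof.* We reduce from 3-coloring graphs of maximum degree four (Garey et al., 1976). Compute a proper 5-coloring $\kappa$ greedily, and put $L_v=\{\kappa(v)\}\times[3]$. Create a node with list $L_v$ for each vertex $v$. For each edge $uv$, create a node with list $L_u\cup L_v$, adjacent to $u$ and $v$. For each $a\in[3]$, give this edge node another neighbor, with list $(L_u\cup L_v)\setminus\{(\kappa(u),a),(\kappa(v),a)\}$.

We can force a node to hold a label $z$ by adding $z$ to its list and attaching a neighbor with list $\{z\}$. Force $r-1$ new labels on all vertex nodes, and $r-2$ other new labels on all edge nodes.

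A vertex node now has room for one color. An edge node must spend its two remaining places on the colors of its endpoints. Its three extra neighbors can be satisfied exactly when these colors differ. ∎

For $R>r$ we use games. A *$d$-to-1 game* is a bipartite multigraph with a left alphabet $\Sigma$, a right alphabet $\Lambda$, and a map $\pi_e:\Sigma\to\Lambda$ on each edge, such that every fiber of $\pi_e$ has exactly $d$ elements. A labeling $\sigma$ satisfies $e=(v,v')$ if $\pi_e(\sigma(v))=\sigma(v')$. The *value* is the largest fraction of edges that a labeling satisfies. We quote the following theorem from two recent preprints.

**Theorem 3.6** (OpenAI, 2026, for $d=2$; Fei et al., 2026, for $d=4$). *For every $\delta>0$ there are constant-size alphabets for which it is NP-hard to distinguish $d$-to-1 games of value $1$ from those of value at most $\delta$.*

**Theorem 3.7.** *For every $R$ there is $\delta_R>0$ with the following property. For fixed $d\ge2$ and fixed alphabets, a $d$-to-1 game can be mapped in polynomial time to a palette instance with $4|\Sigma|^2$ labels. If the game has value $1$, the instance has a $d$-assignment. If the instance has an $R$-assignment, the game has value at least $\delta_R$.*

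In the reduction, labels serve as names for answers. A left node gives each answer two names. Each of its neighbors sees one name per answer, and all such choices occur.

A dishonest assignment could keep the numerically smallest names at every node, as in min-wise hashing (Broder, 1997). This satisfies most edges, whatever the game. The proof must therefore use the fact that *all* edges are satisfied. We repeatedly find a few names responsible for a match and pass to neighbors that do not see them. After at most $R+1$ steps, two disjoint sets of names point to the same answer, and this lets us decode the game. The proof is in Appendix A.2.

*Proof of Theorem 3.1.* For $R=r$, apply Theorem 3.4 to the instances of Proposition 3.5. For $R>r$, take $d\le r$ and $\delta<\delta_R$ in Theorem 3.6. Then apply Theorems 3.7 and 3.4 in turn. The number of labels is a constant in both cases. ∎

## 4. An algorithm with growing overlap

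**Theorem 4.1.** *Given a weighted graph and an integer $1\le t\le\log_2n$, a deterministic polynomial-time algorithm returns an HOC graph $D$ of overlap $O(n^{7/t}\log n)$. Under uniform belonging factors,*

$$H^D(G)\le O\big(n^{4/t}(4r)^{7t}\big)\cdot\mathrm{OPT}_r\qquad\text{for every }r\ge1.$$

*The implied constants are absolute.*

For large $n$, the choices $t=\lfloor\varepsilon\log n/(7\log 4r)\rfloor$ and $t=\lceil\sqrt{\log_2n}\rceil$ give the following.

**Corollary 4.2.** *For fixed $r$ and $0<\varepsilon<1$, cost $O(n^\varepsilon)\cdot\mathrm{OPT}_r$ is attainable in polynomial time with overlap $O(\log n)$. For fixed $r$, cost $2^{O(\sqrt{\log n})}\cdot\mathrm{OPT}_r$ is attainable with overlap $2^{O(\sqrt{\log n})}$.*

Put $q=n^{1/t}\ge2$ and $b=\lfloor4\log_2q\rfloor+1$. Scale the weights so that the largest is $n^3$, and set aside the edges of weight less than $1$.

For a subgraph $J$ without isolated vertices, let $\deg_J$ be the weighted degree, $\mathrm{vol}_J(S)$ the sum of the degrees in $S$, and $P$ the random-walk matrix. A *sweep set* of $J$ is a nonempty superlevel set of one of the functions

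$$u\mapsto\frac{P^i(v,u)+P^{i+1}(v,u)}{\deg_J(u)},\qquad v\in V(J),\quad 0\le i<2t.$$

There are at most $2tn^2$ sweep sets. Call $S$ *dense* if $w_J(S)\ge\mathrm{vol}_J(S)/(64q^6)$.

---

**Algorithm 1** One round with size cap $\sigma$

**Input:** the uncovered edges, with total weight $W$ and degrees $d_u$.

1. Give edge $uv$ the class $\lfloor t^{-1}\log_2\min(d_u,d_v)\rfloor$. There are at most $b$ classes. Let $J$ be the graph formed by the heaviest class.
2. Repeatedly apply the first rule that fits:
   - If $J$ has total weight at most $W/(2b)$, stop with *success*.
   - If some vertex $u$ of $J$ has $\deg_J(u)<d_u/(8b)$, delete it from $J$.
   - If $J$ has a dense sweep set of size at most $\sigma$, record this set and delete its vertices from $J$.
   - Otherwise stop with *failure*.

**Output:** the partition of $V$ into the recorded sets and singletons.

---

The full algorithm starts with $\sigma=1$. After each round it removes the edges covered by the new partition, and after a failure it doubles $\sigma$. Once $\sigma\ge n$, it uses $\{V\}$ as the partition of a last round. It stops when no edge remains.

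Suppose there are $L$ rounds. The HOC graph has one node under the root for each part of each round. For each vertex $u$ it has a path $u=u_1\to u_2\to\dots\to u_L$ of private nodes, and $u_i$ also points to the part that contains $u$ in round $i$.

A success covers a definite fraction of the remaining weight, which bounds the overlap. A failure certifies that every $r$-fold family of somewhat smaller sets also leaves much weight uncovered, which bounds the cost. The private paths make the belonging factors favor early rounds. The details are in Appendix B.

## 5. Conclusions and future work

**Conclusions.** The approximability of the HOC cost changes abruptly at the second membership, from $O(\sqrt{\log n})$ to $n^{1-\varepsilon}$-hardness. By the 2-to-1 games theorem, no constant number of additional memberships improves the exponent unless P = NP. Logarithmically many memberships make the exponent arbitrarily small.

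**Future work.** It remains to locate this transition between constant and logarithmic overlap. We also do not know whether the overlap and the approximation ratio can both be polylogarithmic. Finally, our lower bounds need the constraint at each vertex. They do not apply when only the total number of incomparable clusters is bounded.

## A. Supplements to the hardness results

### A.1. Proof of Theorem 3.4

Let $\Gamma$ be a finite group generated by subgroups $H_1,\dots,H_m$, and let $\mu$ be its uniform measure. For $B\subseteq[m]$, put $\Gamma_B=\langle H_a:a\in B\rangle$ and

$$(P_Bf)(x)=\mathbb E_{g\in\Gamma_B}f(xg).$$

This is an orthogonal projection on $L^2(\mu)$. We write $P_a$ for $P_{\{a\}}$.

**Lemma A.1.** *Fix $m\ge3$ and $k\ge1$. For every prime $p\ge4m^2$, one can construct such a group in time polynomial in $p$, with:*

1. *$|\Gamma|\ge p^k$;*
2. *$|\Gamma_B|\le p^{m^2}$ whenever $B\ne[m]$;*
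3. *$\|P_BP_a-P_{B\cup\{a\}}\|\le8m^2/\sqrt p$ whenever $a\notin B$.*

*Proof.* Work with $m\times m$ matrices over $\mathbb F_p[z]/(z^{km})$, with indices taken modulo $m$. Let $e_{ab}(f)$ be the identity matrix with an extra entry $f$ in position $(a,b)$. Put $H_a=\{e_{a,a+1}(\gamma z):\gamma\in\mathbb F_p\}$. There are only $p^{km^3}$ matrices, so $\Gamma$ can be enumerated in polynomial time.

(1) For distinct $a,b,c$ we have $[e_{ab}(f),e_{bc}(g)]=e_{ac}(fg)$. By induction, $\Gamma$ contains $e_{a,a+j}(z^j)$ for $1\le j<m$. Taking commutators with $e_{23}(z)$ and then with $e_{32}(z^{m-1})$ turns $e_{12}(f)$ into $e_{12}(fz^m)$. Hence $\Gamma$ contains the $p^k$ matrices $e_{12}(\sum_{i=0}^{k-1}\gamma_iz^{1+im})$.

(2) After a cyclic renumbering, $m\notin B$. Then $\Gamma_B$ lies in the group of upper unitriangular matrices whose $(a,b)$ entry belongs to $\mathbb F_pz^{b-a}$.

(3) Two distinct subgroups $H_a,H_b$ either commute or generate the Heisenberg group of order $p^3$. An irreducible representation of the latter has dimension $1$ or $p$. In dimension $p$, the two subgroups act on $\mathbb C^{\mathbb F_p}$ by translations and by multiplication with characters. Their fixed spaces are then lines, and the angle between them has cosine $p^{-1/2}$.

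Put $S_{ab}=2I-P_a-P_b$. Decomposing into irreducible representations shows that the nonzero eigenvalues of $S_{ab}$ are at least $1-p^{-1/2}$, and that

$$\|P_aP_b-P_bP_a\|\le2/\sqrt p,\qquad S_{ab}^2-S_{ab}\succeq-S_{ab}/\sqrt p.$$

For $L=\sum_{a\in B}(I-P_a)$ it follows that

$$L^2=L+\sum_{\{a,b\}\subseteq B}(S_{ab}^2-S_{ab})\succeq(1-m/\sqrt p)L\succeq L/2.$$

The kernel of $L$ is the range of $P_B$. Thus $\|(I-P_B)f\|\le2\|Lf\|$ for all $f$.

Let $Q$ be the product of the $P_a$ with $a\in B$, in any order. Commuting $I-P_a$ through $Q$ until it meets $P_a$ gives $\|(I-P_a)Q\|\le2m/\sqrt p$. Therefore

$$\|Q-P_B\|=\|(I-P_B)Q\|\le2\|LQ\|\le4m^2/\sqrt p.$$

Applying this bound to both $B$ and $B\cup\{a\}$ proves (3). ∎

The next lemma says that a small set rarely contains all $m$ cosets through one of its points.

**Lemma A.2.** *Let $\Gamma$ be the group above. Suppose that $0<\eta<1$ and $8m^2/\sqrt p\le\eta^m$. If $Y\subseteq\Gamma$ has $\mu(Y)<\eta^m$, then*

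$$\mu\{x:\ xH_a\subseteq Y\text{ for all }a\in[m]\}\le2m\eta\,\mu(Y).$$

*Proof.* Such an $x$ has $P_\emptyset1_Y(x)=1$ and $P_{[m]}1_Y(x)<\eta^m$. So for some $a\in[m]$ it belongs to the set $X_a$ defined by

$$P_{[a-1]}1_Y(x)\ge\eta^{a-1},\qquad P_a1_Y(x)=1,\qquad P_{[a]}1_Y(x)<\eta^a.$$

Let $Z=\{x:P_{[a]}1_Y(x)<\eta^a\}$ and $\phi=1_{Y\cap Z}$. The set $Z$ is a union of cosets of $\Gamma_{[a]}$. On $Z$ we therefore have $P_{[a-1]}\phi=P_{[a-1]}1_Y$ and $P_a\phi=P_a1_Y$. By Lemma A.1(3),

$$\eta^{a-1}\mu(X_a)\le\langle P_{[a-1]}\phi,P_a\phi\rangle\le\langle\phi,P_{[a]}\phi\rangle+\eta^m\|\phi\|^2\le2\eta^a\mu(Y).$$

Divide by $\eta^{a-1}$ and sum over $a$. ∎

**Construction.** Let $\nu=|U|+|F|$ and $\eta=1/(8mR\nu)$. Take the least prime $p\ge(8m^2\eta^{-m})^2$. It is polynomial in $\nu$, and it satisfies $p\ge\nu$ and $\eta^m\ge1/p$. Apply Lemma A.1 with $k=\lceil m^2(1+3/\varepsilon)\rceil$. Put $M=|\Gamma|$ and $\Delta=p^{m^2}$.

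For $u\in U$ and $x\in\Gamma$, define the vertex

$$u_x=\big(u,\ x\Gamma_{[m]\setminus K_u}\big).$$

Let $G$ be the simple graph on these vertices with edges $u_xv_x$, for $uv\in F$ and $x\in\Gamma$. Since the lists are nonempty, each vertex and each edge arises from at most $\Delta$ elements $x$. Consequently

$$M/\Delta\le n\le\nu M,\qquad|E|\le\nu M,\qquad n^\varepsilon\ge\Delta^3.$$

**Completeness.** Let $(S_u)$ be an $r$-assignment. For each label $a$ and each left coset $Q$ of $\Gamma_{[m]\setminus\{a\}}$, form the cluster

$$\{u_x:\ a\in S_u,\ x\in Q\}.$$

It has at most $\nu\Delta\le n^\varepsilon$ vertices. If $a\in S_u$, then $\Gamma_{[m]\setminus K_u}\subseteq\Gamma_{[m]\setminus\{a\}}$, so the vertex $u_x$ determines $Q$. Hence $u_x$ lies in at most $|S_u|\le r$ clusters. Any label in $S_u\cap S_v$ gives a cluster that covers $u_xv_x$.

**Soundness.** Suppose that an $R$-fold family $\mathcal C$ of sets of size at most $n^{1-\varepsilon}$ leaves at most $n^{-\varepsilon}|E|$ edges uncovered. For $C\in\mathcal C$, let $Y_C=\{x:u_x\in C\text{ for some }u\}$. Then

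$$\mu(Y_C)\le\frac{\Delta n^{1-\varepsilon}}M\le\frac\nu{\Delta^2}<\eta^m,\qquad\sum_{C}\mu(Y_C)\le R\nu.$$

Choose $x\in\Gamma$ uniformly. The probability that some edge $u_xv_x$ is uncovered is at most $\Delta n^{-\varepsilon}|E|/M\le\nu/\Delta^2<1/4$. By Lemma A.2, the probability that some $Y_C$ contains all of $xH_1,\dots,xH_m$ is at most $2m\eta R\nu=1/4$. Fix an $x$ for which neither event occurs.

For each $C$, choose a label $a_C$ with $xH_{a_C}\not\subseteq Y_C$. Suppose that $u_x\in C$ and $a\notin K_u$. Then $u_y=u_x$ for all $y\in xH_a$, so $xH_a\subseteq Y_C$. It follows that $a_C\in K_u$ whenever $u_x\in C$.

Put $S_u=\{a_C:u_x\in C\}$. This is a subset of $K_u$ with at most $R$ elements. Every edge $u_xv_x$ is covered, so adjacent nodes share a label. We have found an $R$-assignment, which proves Theorem 3.4. ∎

### A.2. Proof of Theorem 3.7

In this section $\mu$ is the uniform measure on $[m]^\Sigma$. We use the orthogonal Efron–Stein decomposition $f=\sum_{T\subseteq\Sigma}f^{=T}$. The component $f^{=T}(c)$ depends only on $c_T$, and $\mathbb E[f\mid c_S]=\sum_{T\subseteq S}f^{=T}(c)$. Define

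$$L_Sf=\sum_{T\supseteq S}f^{=T},\qquad\mathcal Nf=\sum_T2^{-|T|}f^{=T}.$$

The operator $\mathcal N$ resamples each coordinate independently with probability $1/2$. The first lemma is a known consequence of global hypercontractivity.

**Lemma A.3.** *Let $A\subseteq[m]^\Sigma$. Suppose that $\mu(A\mid c_S)\le\delta$ for all $|S|\le\ell$ and all $c_S$. Then*

$$\langle1_A,\mathcal N1_A\rangle\le(2^{-\ell}+4^\ell\delta^{1/4})\,\mu(A).$$

*Proof.* Let $\phi=a+g$ be a random vector in a Euclidean space, where $a=\mathbb E\phi$. Expanding, and then using $2\|a\|\|g\|^3\le\|a\|^2\|g\|^2+\|g\|^4$, gives

$$\begin{aligned}\mathbb E\|a+g/2\|^4&\le\|a\|^4+\tfrac32\|a\|^2\mathbb E\|g\|^2+\tfrac12\|a\|\mathbb E\|g\|^3+\tfrac1{16}\mathbb E\|g\|^4\\&\le(\mathbb E\|\phi\|^2)^2+\mathbb E\|g\|^4.\end{aligned}\tag{1}$$

We claim that every real function $h$ satisfies

$$\|\mathcal Nh\|_4^4\le\sum_S\mathbb E_{c_S}\Big(\mathbb E\big[(L_Sh)^2\mid c_S\big]\Big)^2.\tag{2}$$

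Use induction on the number of coordinates. Apply the noise in coordinate $1$, fix $c_1$, and use the induction hypothesis on the other coordinates. For each $S\not\ni1$ and each $c_S$, apply (1) to the vector $\phi(c_1)=L_Sh(c_1,c_S,\cdot)$ with the $L^2$ norm. The two terms on the right of (1) give the terms of (2) for $S$ and $S\cup\{1\}$. This proves the claim.

Now put $g=\sum_{|T|\le\ell}1_A^{=T}$ and $h=\sum_{|T|\le\ell}2^{|T|}1_A^{=T}$. Then $\mathcal Nh=g$, and $L_Sh=0$ for $|S|>\ell$. Fix $|S|\le\ell$ and $c_S$. The restrictions of the $1_A^{=T}$ with $T\supseteq S$ remain orthogonal, so

$$\mathbb E[(L_Sh)^2\mid c_S]\le4^\ell\,\mathbb E[(L_S1_A)^2\mid c_S]\le16^\ell\delta.$$

For the last step, $L_S1_A$ is a signed sum of the $2^{|S|}$ averages of $1_A$ over subsets of the coordinates in $S$. Each average takes values in $[0,1]$ and has conditional mean at most $\delta$.

Also $\sum_S\|L_Sh\|_2^2\le8^\ell\mu(A)$. So (2) yields $\|g\|_4^4\le128^\ell\delta\,\mu(A)$. By Hölder's inequality,

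$$\|g\|_2^2=\langle g,1_A\rangle\le\|g\|_4\,\mu(A)^{3/4}\le4^\ell\delta^{1/4}\mu(A).$$

The components with $|T|>\ell$ contribute at most $2^{-\ell}\mu(A)$ to $\langle1_A,\mathcal N1_A\rangle$. ∎

An *$R$-list function* is a family $f=(f_a)_{a\in\Sigma}$ of functions $[m]^\Sigma\to[0,1]$ with $\sum_af_a\le R$ everywhere. For $z\in\Sigma$, define its influence by

$$I_z^\ell(f)=\sum_{\substack{(a,T):\ |T|\le\ell\\ z\in T\cup\{a\}}}\|f_a^{=T}\|_2^2.$$

This quantity is convex in $f$, and orthogonality gives

$$I_z^\ell(f)\le R,\qquad\sum_zI_z^\ell(f)\le(\ell+1)R.\tag{3}$$

For a pair $X=(X^0,X^1)$ of elements of $[m]^\Sigma$ and for $\xi\in\{0,1\}^\Sigma$, define $X^\xi(a)=X^{\xi_a}(a)$. Call $X$ *admissible* for $f$ if there is a set $Z(X)\subseteq\Sigma$ of size at most $R$ such that

$$\sum_{a\in Z(X)}f_a(X^\xi)\ge1\quad\text{for every }\xi\in\{0,1\}^\Sigma.$$

The next lemma is the main step. Its constants do not depend on $m$ or $\Sigma$.

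**Lemma A.4.** *For every $R$ there are $\ell$ and $\tau>0$ with the following property. If at least half of all pairs $X$ are admissible for an $R$-list function $f$, then $I_z^\ell(f)\ge\tau$ for some $z$.*

*Proof.* Fix a set $Z(X)$ for each admissible $X$. An *$(\ell,\delta)$-witness at $c$* is a pair $(a,T)$ with $|T|\le\ell$ and $|f_a^{=T}(c)|\ge\delta$. Whether $(a,T)$ is a witness depends only on $c_T$. Say that $(X,\xi)$ *fails* for $(\ell,\delta)$ if $X$ is admissible and there is no witness $(a,T)$ at $X^\xi$ with $a\in Z(X)$.

*Step 1: failure is rare.* Let $A_a$ be the set of $c$ such that $f_a(c)\ge1/R$ and there is no witness $(a,T)$ at $c$. Markov's inequality gives $\sum_a\mu(A_a)\le R^2$. If $|S|\le\ell$ and some point of $A_a$ extends $c_S$, then $\mathbb E[f_a\mid c_S]\le2^\ell\delta$. Hence $\mu(A_a\mid c_S)\le R2^\ell\delta$ for all $|S|\le\ell$ and all $c_S$.

Put $p_a(X)=\Pr_\xi[X^\xi\in A_a]$. For independent uniform $X,\xi,\xi'$, the point $X^{\xi'}$ arises from $X^\xi$ by resampling each coordinate with probability $1/2$. Thus $\mathbb E\,p_a(X)^2=\langle1_{A_a},\mathcal N1_{A_a}\rangle$.

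If $(X,\xi)$ fails, then $X^\xi\in A_a$ for some $a\in Z(X)$. By the Cauchy–Schwarz inequality and Lemma A.3,

$$\Pr[(X,\xi)\text{ fails}]^2\le R\sum_a\mathbb E\,p_a(X)^2\le R^3\big(2^{-\ell}+4^\ell(R2^\ell\delta)^{1/4}\big).$$

We can make this arbitrarily small by choosing first $\ell$ and then $\delta$.

*Step 2: choice of scales.* For $i=1,\dots,R+1$ in turn, put $k_i=\ell_1+\dots+\ell_{i-1}$ and choose $(\ell_i,\delta_i)$ so that the bound on the failure probability is at most $2^{-k_i}/(4(R+1))$. These constants depend only on $R$.

Call $X$ *good* if it is admissible and, for every $i$, less than a $2^{-k_i}$ fraction of the $\xi$ fail for $(\ell_i,\delta_i)$. By Markov's inequality and a union bound, $X$ is good with probability at least $1/4$.

*Step 3: two witnesses meet.* Fix a good $X$. We construct points $\xi^i$ and $(\ell_i,\delta_i)$-witnesses $(a_i,T_i)$ at $X^{\xi^i}$, with $a_i\in Z(X)$. Suppose that the sets $T_j\cup\{a_j\}$ with $j<i$ are pairwise disjoint. The conditions

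$$\xi=1-\xi^j\ \text{ on }T_j\qquad(j<i)$$

are then consistent, and they fix at most $k_i$ coordinates. Since $X$ is good, some solution $\xi^i$ does not fail for $(\ell_i,\delta_i)$. It supplies the next witness.

All the $a_i$ lie in a set of size at most $R$. So for some $i\le R+1$, the set $T_i\cup\{a_i\}$ meets $T_j\cup\{a_j\}$ for some $j<i$. We stop at the first such $i$.

*Step 4: decoding.* Let $\ell$ be the largest of $\ell_1,\dots,\ell_{R+1}$ and $\delta$ the smallest of $\delta_1,\dots,\delta_{R+1}$. Let $W(c)$ be the union of $T\cup\{a\}$ over all $(\ell,\delta)$-witnesses at $c$.

With probability at least $4^{-\ell}$, a uniform $\xi$ agrees with $\xi^i$ on $T_i\cup T_j$. In that case $(a_i,T_i)$ is a witness at $X^\xi$, and $(a_j,T_j)$ is a witness at $X^{1-\xi}$. So $W(X^\xi)$ meets $W(X^{1-\xi})$.

For uniform $X$ and $\xi$, the points $X^\xi$ and $X^{1-\xi}$ are *independent* and uniform. Markov's inequality gives $\Pr_c[z\in W(c)]\le I_z^\ell(f)/\delta^2$. Together with (3), this yields

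$$4^{-\ell-1}\le\sum_z\Pr_c[z\in W(c)]^2\le\frac{(\ell+1)R}{\delta^4}\max_zI_z^\ell(f).$$

The lemma holds with $\tau=4^{-\ell-1}\delta^4/((\ell+1)R)$. ∎

**Construction.** Put $m=4|\Sigma|^2$ and $\Sigma'=\Lambda\times[d]$. For each edge $e$ of the game, fix a bijection $\iota_e:\Sigma\to\Sigma'$ whose first coordinate is $\pi_e$. Delete the isolated vertices of the game. The palette instance has two kinds of nodes.

- There is a node $(v,X)$ for each left vertex $v$ and each pair $X$ whose $2|\Sigma|$ entries are distinct. Its list is the set of these entries.
- There is a node $(v',c)$ for each right vertex $v'$ and each injective map $c:\Sigma'\to[m]$. Its list is the image of $c$.

For every edge $e=(v,v')$ and every $\xi\in\{0,1\}^\Sigma$, join $(v,X)$ to $(v',X^\xi\circ\iota_e^{-1})$. The instance is larger than the game by a constant factor.

**Completeness.** Let $\sigma$ satisfy the game. Give $(v,X)$ the two labels $X^0(\sigma(v))$ and $X^1(\sigma(v))$. Give $(v',c)$ the $d$ labels $c(\sigma(v'),i)$ with $i\in[d]$. The two ends of the edge above share the label $X^\xi(\sigma(v))$.

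**Soundness.** Let $(S_u)$ be an $R$-assignment. For a right vertex $v'$ and $y\in\Sigma'$, put $g^{v'}_y(c)=1$ if $c$ is injective and $c(y)\in S_{(v',c)}$, and put $g^{v'}_y(c)=0$ otherwise. For a left vertex $v$, average over its edges:

$$f^v_a(c)=\mathbb E_{e=(v,v')}\ g^{v'}_{\iota_e(a)}(c\circ\iota_e^{-1}).$$

Both $g^{v'}$ and $f^v$ are $R$-list functions.

Suppose that $X$ has distinct entries. Let $Z(X)$ be the set of $a$ for which $X^0(a)$ or $X^1(a)$ lies in $S_{(v,X)}$. It has at most $R$ elements. For every $e$ and $\xi$, a label shared across the corresponding edge equals $X^\xi(a)$ for some $a\in Z(X)$. Averaging over $e$ shows that $X$ is admissible for $f^v$.

A uniform $X$ has distinct entries with probability at least $1-\binom{2|\Sigma|}2/m\ge1/2$. Lemma A.4 therefore gives $z_v\in\Sigma$ with $I^\ell_{z_v}(f^v)\ge\tau$. By convexity,

$$\mathbb E_{e=(v,v')}\ I^\ell_{\iota_e(z_v)}(g^{v'})\ge\tau.$$

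Let $B_{v'}=\{y:I_y^\ell(g^{v'})\ge\tau/2\}$. By (3), we have $|B_{v'}|\le2(\ell+1)R/\tau$, and $\iota_e(z_v)\in B_{v'}$ for at least a $\tau/(2R)$ fraction of the edges at $v$.

Label $v$ by $z_v$. Label $v'$ by the first coordinate of a uniform element of $B_{v'}$, or arbitrarily if this set is empty. The expected fraction of satisfied edges is at least

$$\delta_R=\frac{\tau^2}{4(\ell+1)R^2},$$

which depends only on $R$. This proves Theorem 3.7. ∎

## B. Supplements to the algorithm

### B.1. Finding a small dense set

**Lemma B.1.** *Let $J$ be a nonempty graph on at most $n$ vertices, with weights in $[1,n^3]$ and all degrees at least $d_0>0$. Suppose that every edge has an endpoint in a set $V_0$ whose vertices have degree at most $d_1$. Suppose also that an $r$-fold family of sets of size at most $s$ covers at least half the weight of $J$. Then $J$ has a dense sweep set of size at most*

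$$256\,q^3\,r(4r)^{6t}\,s\,d_1/d_0.$$

*Proof.* We drop the subscript $J$ and write $\mathrm{vol}$ for the total volume. For scalar or vector-valued functions, use the inner product $\langle f,g\rangle=\sum_u\deg(u)\,f(u)\cdot g(u)$. The operator $P$ is a self-adjoint contraction.

*A concentrated walk.* Let $y(u)$ be the indicator vector of the members that contain $u$, scaled to unit length if it is nonzero. Then $0\le y(u)\cdot y(v)\le1$ and $\sum_uy(u)\cdot y(v)\le rs$. On a covered edge, $y(u)\cdot y(v)\ge1/r$.

Put $\psi=1_{V_0}y$. We have $\|y\|^2,\|\psi\|^2\le\mathrm{vol}$ and $\langle y,P\psi\rangle\ge\mathrm{vol}/(4r)$. Hence $\|P\psi\|\ge\sqrt{\mathrm{vol}}/(4r)$. With $\gamma=(4r)^{-2t}$, Jensen's inequality on the spectrum of $P^2$ gives

$$\langle\psi,P^{2t}\psi\rangle\ge\frac{\|P\psi\|^{2t}}{\|\psi\|^{2t-2}}\ge\gamma\,\mathrm{vol}.$$

So some $v\in V_0$ has $\sum_{u\in V_0}P^{2t}(v,u)\,y(u)\cdot y(v)\ge\gamma$. The set $B=\{u\in V_0:y(u)\cdot y(v)\ge\gamma/2\}$ then satisfies $P^{2t}(v,B)\ge\gamma/2$ and $|B|\le2rs/\gamma$.

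Put $f_i(u)=P^i(v,u)/\deg(u)$, so that $f_{i+1}=Pf_i$. Let $K=8rs\,d_1/\gamma^3$. By the Cauchy–Schwarz inequality, for all $i\le2t$,

$$\|f_i\|^2\ge\|f_{2t}\|^2\ge\frac{(\gamma/2)^2}{\mathrm{vol}(B)}\ge\frac1K.$$

Also $\|f_0\|^2\le1$ and $\|f_{2t}\|^2\ge1/\mathrm{vol}\ge n^{-5}$. Therefore $\|f_{i+1}\|^2\ge q^{-3}\|f_i\|^2$ for some $i<2t$. For this $i$, the nonnegative function $g=f_i+f_{i+1}$ satisfies

$$\langle g,1\rangle=2,\qquad\|g\|^2\ge\frac1K,\qquad\langle g,Pg\rangle\ge2\|f_{i+1}\|^2\ge\frac{\|g\|^2}{2q^3}.$$

*Truncation.* Let $\theta=1/(16q^3K)$ and $h=\max(g-\theta,0)$. Then

$$\langle g,Pg\rangle-\langle h,Ph\rangle=\langle g-h,P(g+h)\rangle\le4\theta\le\frac{\|g\|^2}{4q^3}.$$

So $h\ne0$ and $\langle h,Ph\rangle\ge\|h\|^2/(4q^3)$. The support of $h$ has volume at most $2/\theta$. It thus has at most $32q^3K/d_0$ vertices, which is the claimed size bound.

*Thresholding.* The nonempty sets $S_z=\{u:h(u)^2>z\}$ with $z>0$ are sweep sets inside this support, and $\int_0^\infty\mathrm{vol}(S_z)\,dz=\|h\|^2$. With sums over ordered pairs, the Cauchy–Schwarz inequality gives

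$$\int_0^\infty2w(S_z)\,dz=\sum_{u,u'}w(u,u')\min(h(u),h(u'))^2\ge\frac{\langle h,Ph\rangle^2}{\sum_{u,u'}w(u,u')\max(h(u),h(u'))^2}.$$

The denominator is at most $2\|h\|^2$, so the right side is at least $\|h\|^2/(32q^6)$. Hence some nonempty $S_z$ is dense. ∎

### B.2. Proof of Theorem 4.1

**Overlap and running time.** In each round, $J$ starts with weight at least $W/b$. Deleting low-degree vertices removes weight at most $\sum_ud_u/(8b)=W/(4b)$. In a successful round, the recorded sets therefore remove weight at least $W/(4b)$. Since they are dense, they cover weight at least $W/(256bq^6)$.

The remaining weight starts below $n^5$ and is at least $1$ until the end. So there are $O(bq^6\log n)$ successes. There are at most $\lceil\log_2n\rceil$ failures. Hence $L=O(q^7\log n)$, and the algorithm runs in polynomial time.

Let $C_i(u)$ be the node for the part that contains $u$ in round $i$. The two parents $u_{i+1}$ and $C_i(u)$ of $u_i$ are incomparable, so $D$ is an HOC graph. The ancestors of $u$ are covered by the $L$ chains $\{u_i,C_i(u),\text{root}\}$. The overlap is thus at most $L$.

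**Failures.** Fix $r$ and put $A=2048\,bq^3(4r)^{7t}$. Consider a failed round with cap $\sigma$, initial weight $W$ and chosen class $i$. When it stops, $J$ has weight more than $W/(2b)$, and all its degrees are at least $d_0=2^{ti}/(8b)$. Every edge of $J$ has an endpoint of degree at most $d_1=2^{t(i+1)}$.

For $s=\sigma/A$, the size bound in Lemma B.1 is at most $\sigma$. Since the round failed, no $r$-fold family of sets of size at most $s$ covers half the weight of $J$. Therefore

$$W\le4b\cdot\mathrm{unc}_r(\sigma/A).\tag{4}$$

**Cost.** Consider an edge $e=uv$ that was not set aside. Suppose it is first covered in round $i$, and let $\sigma(e)$ be the cap of that round. Its minimal common ancestors are the parts that contain both endpoints. There is one in round $i$, and at most one in each round $j>i$.

Uniform factors give $\alpha_{u,C_j(u)}=2^{-j}$ for $j<L$ and $\alpha_{u,C_L(u)}=2^{1-L}$. The part from round $j\ge i$ therefore has $\beta$-weight at most $4^{1-(j-i)}$. Its size is at most $2^{j-i}\sigma(e)$. Summing over $j$, the edge costs at most $8\,w(e)\sigma(e)$.

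The cap $\sigma(e)$ equals $1$ plus the sum of the caps of the failed rounds before round $i$. Each power of two is the cap of at most one failed round. By (4), the monotonicity of $\mathrm{unc}_r$, and Lemma 2.2,

$$\sum_ew(e)\sigma(e)\le w(E)+4b\sum_{j\ge0}2^j\,\mathrm{unc}_r(2^j/A)\le w(E)+8bA\cdot\mathrm{OPT}_r.$$

The edges that were set aside have total weight below $n^2$, so they cost at most $n^3\le w(E)$. Since $\mathrm{OPT}_r\ge2w(E)$ and $b^2=O(q)$, we conclude that

$$H^D(G)=O(bA)\cdot\mathrm{OPT}_r=O\big(n^{4/t}(4r)^{7t}\big)\cdot\mathrm{OPT}_r.$$

The algorithm never uses $r$, so the bound holds for all $r$ at once. ∎
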